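\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pw}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Agg}{\operatorname{Agg}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\BC}{\operatorname{BC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{\bf The Price of Clipping for Federated Learning:\\ Optimal Convergence under Client-Level Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning with client-level differential privacy clips each client's message, and the resulting bias depends on how the updates are distributed across clients. Zhang et al.\ analyzed this effect under uniform bounds on gradients, heterogeneity and smoothness. They obtained squared gradient norm $O(\rho)$, where $\rho\asymp\sqrt{d\ln(1/\delta)}/(N\epsilon)$ for $N$ clients in dimension $d$. We drop the first bound, replace the other two by arbitrary tail profiles, and give a clipped algorithm whose error is an explicit function of these profiles. We then prove that no protocol which aggregates clipped messages with Gaussian noise does better by more than a constant factor, whatever its local computation or number of rounds. This lower bound needs $d\gtrsim\ln N$ and a heterogeneity profile that dominates the suitably scaled smoothness profile. For smooth clients whose heterogeneity has $p\ge2$ moments, the optimal rate is $\rho^{4(p-1)/(3p-2)}$, whereas clipped SGD is known to achieve $\rho^{2(p-1)/(2p-1)}$. For $p=2$ our rate is optimal among all private algorithms.
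\end{abstract}

\section{Introduction}

In \emph{Federated Learning} (FL), clients train a shared model by running local steps and reporting their updates to a server \cite{mcmahan}. To hide the contribution of an entire client in the sense of \emph{differential privacy} (DP) \cite{dwork}, one clips these updates and perturbs their sum \cite{geyer}. A small clipping threshold needs little noise but biases the sum. A large threshold does the opposite.

Zhang, Chen, Hong, Wu and Yi \cite{zhang} analyzed this trade-off for DP-FedAvg on nonconvex objectives, and identified the distribution of the clients' updates as the deciding factor. Their Theorem 3.1 assumes a uniform bound $G$ on stochastic gradients, together with uniform bounds on heterogeneity and smoothness. Its clipping terms need not vanish, and the rate $O(\rho)$ is derived for a threshold so large that nothing is clipped. This leaves open what accuracy is possible for a \emph{given} distribution of updates, in particular when some clients must be clipped.

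\medskip\noindent{\bf Contributions.} Let $a(\pi)$ and $\ell(\pi)$ bound the contribution of the most extreme $\pi$ fraction of clients to the average heterogeneity and to the average smoothness constant. Let $\Delta$ bound the initial optimality gap. Our results concern the quantity
\begin{equation}\label{eq:psi}
\Psi=\min_{\rho\le\pi\le1}\Big\{a(\pi)+\frac{\rho}{\pi}\sqrt{\Delta\,\ell(\pi)}\Big\}.
\end{equation}

\noindent{\bf 1)} For all profiles $a,\ell$, we give a client-level DP algorithm with $\E\|\nabla f(\hat x)\|^2=O(\Psi^2)$. It allows partial participation and stochastic local steps, keeps no state on the clients, and needs no gradient bound.

\noindent{\bf 2)} We prove a matching lower bound for every protocol built from clipping and Gaussian noise, provided that $a\ge\sqrt{\Delta/\ell(1)}\,\ell$ and $d\gtrsim\ln N$. Clients may know their whole loss function and compute without limit. No logarithmic factor is lost.

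\noindent{\bf 3)} We obtain faster rates than those known for heavy-tailed heterogeneity (Table~\ref{tab}). Under bounded variance the rate improves from $\rho^{2/3}$ to $\rho$, which no DP algorithm can beat.

\subsection{Preliminaries \& Related Work}

We seek an approximate stationary point of
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\R^d,\qquad f(x^0)-\inf f\le\Delta .
\]
Client $i$ can draw unbiased stochastic gradients of $f_i$ with variance at most $\sigma_l^2$. We write $\clip(u,c)=u\min\{1,c/\|u\|\}$. The letters $C,C'$ and the asymptotic notation stand for absolute constants, and logarithms are natural.

\begin{defn}[\cite{dwork}]
An algorithm $\mathcal M$ is client-level $(\epsilon,\delta)$-DP if $\Pw(\mathcal M(\mathcal D)\in S)\le e^\epsilon\,\Pw(\mathcal M(\mathcal D')\in S)+\delta$ for all events $S$ and all inputs $\mathcal D,\mathcal D'$ that differ in one client.
\end{defn}

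As in \cite{zhang}, the adversary observes only the perturbed aggregates.

\underline{Bounded gradients:} Privatizing gradient differences improves the rate $\rho$ to $\rho^{4/3}$ \cite{arora,tran,murata}. An exponential-time centralized method is faster on bounded domains when $d<N\epsilon$ \cite{lowy}. The lower bound of \cite{arora} is $\rho^2$. We do not claim the upper bound $\rho^{4/3}$ as new.

\underline{Active clipping:} Under gradient variance $\sigma^2$, clipped SGD with threshold $c$ has bias of order $\min\{\sigma,\sigma^2/c\}$ \cite{koloskova}, which leads to the private rate $\rho^{2/3}$. Li et al.\ \cite{li} give a related analysis of clipped FedAvg. Das et al.\ \cite{das} obtain $\rho^{2(p-1)/(2p-1)}$ when the individual Lipschitz constants have $p$ moments, and leave the lower bound open. Error feedback avoids heterogeneity assumptions \cite{islamov}, with a local-DP guarantee that depends on $\max_i\|\nabla f_i(x^0)\|$.

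\underline{Techniques:} Our algorithm combines normalized SPIDER \cite{fang}, privatized as in \cite{arora,murata}, with centered clipping \cite{karimireddy}. Clipping at a quantile is known to balance bias and noise for a single sum \cite{amin}. Our lower bound hides a path in a smooth function, in the tradition of \cite{vavasis,carmon,babichenko}. It draws on pointer chasing \cite{nisan}, including its unlimited-round \cite{fischer} and hidden-pointer \cite{assadi} versions. The masks and the Hellinger inequality come from the $\ell_\infty$ lower bound of Bar-Yossef et al.\ \cite{baryossef}. Pointer chasing was applied to local DP in \cite{joseph}, and \cite{asi} studies private selection through federated interfaces.

\section{Clipping Issues in FL}

\subsection{The Distribution of the Updates}

For a random variable $X\ge0$ and $\pi\in(0,1]$, let $\cT_\pi(X)$ be the integral over $[0,\pi]$ of its decreasing quantile function. Equivalently \cite{rockafellar},
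\[
\cT_\pi(X)=\min_{R\ge0}\{\pi R+\E(X-R)_+\}.
\]
This functional is monotone, positively homogeneous and subadditive. It satisfies $\cT_1(X)=\E X$ and $\pi\E X\le\cT_\pi(X)\le\pi^{1-1/p}(\E X^p)^{1/p}$ for $p\ge1$.

\begin{claim}\label{cl:bias}
If $\cT_\pi(\|u\|)\le t$ and $c\ge t/\pi$, then $\E\|\clip(u,c)-u\|=\E(\|u\|-c)_+\le t$.
\end{claim}
\noindent{\bf Proof.} A minimizing $R$ has $R\le t/\pi\le c$ and $\E(\|u\|-R)_+\le t$. \hfill$\blacksquare$

\begin{defn}
A \emph{profile} is a positive, nondecreasing, concave function on $(0,1]$. For profiles $a,\ell$, the class $\mathcal F(a,\ell,\Delta)$ consists of the problems with gap at most $\Delta$ such that, for all $x,y,\pi$ and a uniformly random client $i$,
\[
\cT_\pi(\|\nabla f_i(x)-\nabla f(x)\|)\le a(\pi),\qquad
\cT_\pi(\|\nabla f_i(x)-\nabla f_i(y)\|)\le\ell(\pi)\|x-y\|.
\]
We set $\sigma_g=a(1)$ and $L=\ell(1)$.
\end{defn}

The extreme clients may change with $x$. The function $f$ is $L$-smooth, and each $f_i$ is $L_{\max}$-smooth for some $L_{\max}\le NL$. The uniform bounds of \cite{zhang} correspond to $a(\pi)=\sigma_g\pi$ and $\ell(\pi)=L\pi$. A $p$-th moment bound gives a profile proportional to $\pi^{1-1/p}$. Every profile satisfies
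\begin{equation}\label{eq:concave}
a(\pi')\ge a(\pi)\min\{1,\pi'/\pi\}.
\end{equation}

\subsection{Clip-and-Perturb Protocols}

\begin{defn}\label{def:protocol}
A \emph{clip-and-perturb protocol with budget $\mu$} has any finite number $T$ of rounds and messages of any finite dimension. The public history consists of a random seed and the earlier releases. Round $t$ proceeds as follows.
\begin{enumerate}
\item From the public history, the server chooses a sampling rate $q_t$, a noise level $\sigma_t>0$ and thresholds $c_{i,t}\in[0,\sigma_t]$.
\item Client $i$ forms a message $u_{i,t}$ by any measurable rule. The rule may use the whole function $f_i$, the public history, private coins and the client's past participation.
\item Each client joins $\mathcal P_t$ independently with probability $q_t$, and the release is
\[
Y_t=\sum_{i\in\mathcal P_t}\clip(u_{i,t},c_{i,t})+\mathcal N(0,\sigma_t^2I).
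\]
\end{enumerate}
For every client and every history we require $\sum_t(q_tc_{i,t}/\sigma_t)^2\le\mu^2$. The output is a function of the public history. We write $\rho=\sqrt d/(N\mu)$.
\end{defn}

The noise calibration of \cite{abadi}, which \cite{zhang} uses for DP-FedAvg, is this budget with $\mu\asymp\epsilon/\sqrt{\ln(1/\delta)}$. The definition also permits control variates, error feedback and exact local minimization. The next claim limits what a group of clients can reveal in one round.

\begin{claim}\label{cl:kl}
Let $\|u_i\|\le c_i\le\sigma$ for $i=1,\dots,n$, and let $S$ contain each index independently with probability $q$. With $C_0=410$,
\[
\KL\Big(\sum_{i\in S}u_i+\mathcal N(0,\tfrac{\sigma^2}6I)\ \Big\|\ \mathcal N(0,\tfrac{\sigma^2}6I)\Big)\le C_0\,n\sum_i(qc_i/\sigma)^2 .
\]
\end{claim}
\noindent{\bf Proof.} Rescale to $\sigma=1$ and use convexity to split according to whether $|S|\le1$. Given $|S|\le1$, each singleton has probability $q/(1-q+nq)\le q$. The conditional divergence is at most the $\chi^2$ divergence, which is at most
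\[
q^2\sum_{i,j}(e^{6c_ic_j}-1)\le e^6q^2n\sum_ic_i^2 .
\]
For fixed $S$ with $|S|\ge2$, the divergence is $3\|\sum_{i\in S}u_i\|^2\le6(|S|-1)\sum_{i\in S}c_i^2$. The last expression has mean $6(n-1)q^2\sum_ic_i^2$. Finally, $e^6+6\le410$. \hfill$\blacksquare$

\section{Convergence Analysis of Quantile-Clipped FedAvg}

Let $x_i^Q$ be the result of $Q$ local SGD steps of size $\eta_l$ started at $x$. The normalized FedAvg update is $g_i(x)=(x-x_i^Q)/(\eta_lQ)$. Let $P\in[1,N]$ be the expected number of clients per round.

The operation $\Agg(u_i,c,r)$ runs $r$ rounds with sampling rate $q=P/N$, threshold $c$ and noise level $cq\sqrt T/\mu$. In each round the sampled clients compute $u_i$ with fresh randomness. The operation returns the sum of the releases divided by $Pr$.

Algorithm~\ref{alg} maintains an estimate $v$ of the gradient. It clips two kinds of messages, and both thresholds are set from the same tail fraction $\pi$. An epoch ends before the accumulated clipping bias exceeds the order of the target accuracy.

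\begin{algorithm}[h]
\caption{Quantile-Clipped FedAvg}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $x=x^0$, $v=0$
\FOR{$j=1,\dots,2J$ {\it (epoch)}}
\STATE Refresh: $v\gets v+\Agg(g_i(x)-v,\ c_1,\ mr)$
\IF{$j>J$}
\FOR{$k=1,\dots,m$}
\STATE Record $(x,v)$ and set $x'=x-\eta v/\|v\|$, with $x'=x$ if $v=0$
\STATE If $k<m$, track: $v\gets v+\Agg(g_i(x')-g_i(x),\ c_2,\ r)$
\STATE $x\gets x'$
\ENDFOR
\ENDIF
\ENDFOR
\STATE Output $\hat x$, uniform among the $\lceil Jm/2\rceil$ records with the smallest $\|v\|$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[Convergence]\label{thm:upper}
Consider a problem in $\mathcal F(a,\ell,\Delta)$ and any $P,Q,T$. Let $G\in(0,\infty]$ bound the stochastic gradients, with $G=\infty$ allowed. For a sufficiently large $C$, let
\[
\bar\rho^2=\rho^2+\frac1{PT},\qquad C\bar\rho\le\pi\le1,\qquad \nu=\min\Big\{\sigma_l\sqrt{\pi/Q},\ 2G\pi\Big\},
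\]
\[
\frac\alpha C=\underbrace{\sqrt{\frac{L\Delta}T}}_{\text{\rm standard term}}
+\underbrace{a(\pi)+\nu}_{\text{\rm clipping}}
+\underbrace{\min\Big\{\frac{\bar\rho}\pi\sqrt{L\Delta},\ \frac{\bar\rho}\pi\sqrt{\Delta\ell(\pi)}+\Big(\frac{L\Delta\nu\bar\rho^2}{\pi^2}\Big)^{1/3}\Big\}}_{\text{\rm privacy noise and sampling}} .
\]
If $\alpha^2>L\Delta$, output $x^0$. Otherwise set $\lambda=\min\{L,\ell(\pi)+2L\nu/\alpha\}$ and $S=\lceil L\Delta/\alpha^2\rceil$, and run Algorithm~\ref{alg} with
\begin{gather*}
m=\min\{S,\lfloor L/\lambda\rfloor\},\qquad J=\lceil S/m\rceil,\qquad r=\lfloor T/(3Jm)\rfloor,\\
\eta=\frac\alpha L,\qquad c_1=\frac{24\alpha}\pi,\qquad c_2=\frac{\lambda\eta}\pi,\qquad
\eta_l\le\frac{\alpha}{8mQL_{\max}(\sigma_g+\sigma_l+4S\alpha)} .
\end{gather*}
Then at most $T$ rounds are used, and $\E\|\nabla f(\hat x)\|^2\le C'\min\{\alpha^2,L\Delta\}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Under the assumptions of \cite{zhang} we may take $a(\pi)+\nu\le4G\pi$. Optimizing $\pi$ in the first branch of the minimum then gives, for every $Q\ge1$,
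\[
\E\|\nabla f(\hat x)\|^2=O\big(G\sqrt{L\Delta}\,\bar\rho+(G^2+L\Delta)\bar\rho^2+L\Delta/T\big).
\]
This recovers their privacy rate. The second branch gives the improvement once local steps have reduced $\nu$.

\subsection{Differential Privacy Guarantee}

We use \cite[Theorem 1]{abadi}. It provides constants $u,v$ with the following property. For $\epsilon<uq^2T$, an adaptive sequence of $T$ Gaussian sums with sampling rate $q$ is $(\epsilon,\delta)$-DP under removal of one contributor if the ratio of noise level to threshold is at least $vq\sqrt{T\ln(1/\delta)}/\epsilon$.

\begin{theorem}[Privacy]\label{thm:privacy}
Let $\epsilon\le1$, $\delta\le1/2$, $\mu=\epsilon/(C\sqrt{\ln(1/\delta)})$ and $T\ge C\epsilon N^2/P^2$. Then Algorithm~\ref{alg} is a clip-and-perturb protocol with budget $\mu$, and its entire transcript is client-level $(\epsilon,\delta)$-DP.
\end{theorem}
\noindent{\bf Proof.} The ratio of noise level to threshold is $q\sqrt T/\mu\ge1$, and each round spends $\mu^2/T$. Condition on the local randomness and apply the cited theorem with $(\epsilon/2,\delta/3)$. Replacing a client is one removal followed by one addition, and $(1+e^{1/2})/3<1$. \hfill$\blacksquare$

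\begin{corollary}[Convergence with privacy guarantee]\label{cor}
In the setting of Theorem~\ref{thm:privacy}, let $\rho\le1$, $T\ge\max\{1/(P\rho^2),L\Delta/\Psi^2\}$ and $Q\ge\sigma_l^2/(\rho\Psi^2)$. Then the parameters can be chosen so that
\[
\E\|\nabla f(\hat x)\|^2=O(\min\{\Psi^2,L\Delta\}).
\]
\end{corollary}
\noindent{\bf Proof.} We have $\bar\rho\le\sqrt2\rho$, and the second term of \eqref{eq:psi} is nonincreasing in $\pi$. If $C\bar\rho>1$, then $\Psi\ge\rho\sqrt{L\Delta}=\Omega(\sqrt{L\Delta})$ and $x^0$ suffices. Otherwise take the minimizer in \eqref{eq:psi} and raise it to $C\bar\rho$ if it is smaller. By \eqref{eq:concave} this costs a constant factor. The bound on $Q$ gives $\nu\le\pi\Psi$. Since $\pi L\le\ell(\pi)$, every term in the second branch is $O(\Psi)$, and so $\alpha=O(\Psi)$. \hfill$\blacksquare$

\section{Optimality of the Rate}

\begin{theorem}[All clip-and-perturb protocols]\label{thm:lower}
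Let $\mu\le1$, $\rho\le1$ and $d\ge C\ln(2N)$. Suppose that
\begin{equation}\label{eq:balance}
a(\pi)\ge\sqrt{\Delta/L}\;\ell(\pi)\qquad\text{for all }\pi .
\end{equation}
For every clip-and-perturb protocol with budget $\mu$, some problem in $\mathcal F(a,\ell,\Delta)$ with $\sigma_l=0$ has
\[
\E\|\nabla f(\hat x)\|^2=\Omega(\min\{\Psi^2,L\Delta\}).
\]
\end{theorem}

When $\ell(\pi)=L\pi$, as in \cite{zhang}, condition \eqref{eq:balance} just says $L\Delta\le\sigma_g^2$, and the shape of $a$ is arbitrary.

The proof (Appendices~\ref{app:mean}--\ref{app:scale}) hides a path of $K$ keys, each with $\Theta(d)$ bits. Every approximate stationary point reveals the last key. The directions between keys are held by $O(\pi N)$ clients. By Claim~\ref{cl:kl} these clients can reveal only $O(\pi^2N^2\mu^2)$ bits. We show that the keys must be learned in order, each at a cost of $\Omega(d)$ of those bits. Hence $K\asymp(\pi/\rho)^2$ keys are too many.

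\begin{theorem}[All private algorithms]\label{thm:all}
Let $N\ge2$, $\epsilon\le1$ and $e^{-d/C}\le\delta\le N^{-2}$. Take $\mu$ as in Theorem~\ref{thm:privacy} and suppose $\rho\le1$. Every client-level $(\epsilon,\delta)$-DP algorithm has $\E\|\nabla f(\hat x)\|^2=\Omega(\min\{a(\rho)^2,L\Delta\})$ on some problem in $\mathcal F(a,\ell,\Delta)$. This matches Corollary~\ref{cor} whenever $a(\rho)^2\ge\Delta\ell(\rho)$.
\end{theorem}

Theorem~\ref{thm:all} follows from a standard reduction to mean estimation \cite{steinke,barber}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Heterogeneity & Client smoothness & Earlier upper bound & Optimal rate $\Psi^2$\\
\hline
bounded & uniform & $\rho$ \cite{zhang}, $\rho^{4/3}$ \cite{arora,tran,murata} & $\rho^{4/3}$\\
sub-Gaussian & uniform & & $\rho^{4/3}\ln^{1/3}(e/\rho)$\\
$p$ moments, $p\ge2$ & uniform & $\rho^{2(p-1)/(2p-1)}$ \cite{das} & $\rho^{4(p-1)/(3p-2)}$\\
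bounded variance & uniform & $\rho^{2/3}$ \cite{das,koloskova} & $\rho$\\
bounded variance & mean square & $\rho^{2/3}$ \cite{koloskova} & $\rho^{4/5}$\\
\hline
\end{tabular}
\caption{Squared gradient norm when $\sigma_g^2=L\Delta=1$. The earlier bounds in the first row assume bounded gradients. The second row uses $a(\pi)=\pi\sqrt{\ln(e/\pi)}$.}\label{tab}
\end{table}

\noindent{\bf Discussion.}

{\bf 1)} For $a(\pi)=\sigma_g\pi^{1-1/p}$, $\ell(\pi)=L\pi^{1-1/p'}$ and $L\Delta\le\sigma_g^2$, balancing the terms of \eqref{eq:psi} gives
\[
\Psi^2\asymp\sigma_g^2\Big(\frac{\rho\sqrt{L\Delta}}{\sigma_g}\Big)^{\frac{4-4/p}{3-2/p+1/p'}}+\sigma_g^2\rho^{2-2/p}.
\]
Condition \eqref{eq:balance} holds when $p'\ge p$. The hard instances satisfy the moment bounds themselves, as well as the profiles that these imply.

{\bf 2)} Theorem~\ref{thm:lower} cannot hold for all DP algorithms in the same range of $d$. Suppose that gradients are bounded by $G$ and $L\Delta\le G^2$. Gradient flow reaches gradient norm $G/N$ within distance $N\Delta/G$. The exponential mechanism with score $-\|\nabla f\|$, run on a $G/(NL)$-net of that ball, has error $O(Gd\ln(2N)/(N\epsilon))$. For $d\asymp\ln N$, clipping with Gaussian noise is therefore polynomially worse than centralized DP.

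{\bf 3)} Our upper bound is for a modified algorithm that is tuned using the problem constants. We do not claim that its number of rounds or local steps is optimal. We also do not prove optimality when both \eqref{eq:balance} and the matching condition of Theorem~\ref{thm:all} fail.

\section{Conclusion}

We expressed the accuracy of private FL through two tail profiles of the clients, with no uniform bound on gradients or heterogeneity. Under \eqref{eq:balance} and for $d\gtrsim\ln N$, the resulting trade-off between clipping bias and noise is optimal up to constants among clip-and-perturb protocols. Additional local computation, client memory or rounds cannot improve it.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $\|\nabla f(x^0)\|^2\le2L\Delta$, we may assume $\alpha^2\le L\Delta$. By \eqref{eq:concave} we have $\pi L\le\lambda\le L$. The definitions give
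\begin{equation}\label{eq:params}
m\le\frac L\lambda\le\frac1\pi,\qquad S\le Jm\le2S\le\frac{4L\Delta}{\alpha^2},\qquad J\le1+\frac{4\Delta\lambda}{\alpha^2},\qquad\frac{\Delta\lambda\bar\rho^2}{\pi^2}\le\frac{3\alpha^2}{C^2}.
\end{equation}
For the last inequality, use $\lambda\le L$ in the first branch of the minimum and $\lambda\le\ell(\pi)+2L\nu/\alpha$ in the second. Also $T\ge C^2L\Delta/\alpha^2\ge3Jm$. Hence $r\ge T/(6Jm)$, and the algorithm uses at most $3Jmr\le T$ rounds.

\medskip\noindent{\bf Local updates.} Write $g_i(x)=\nabla f_i(x)+n_i(x)+d_i(x)$. Here $n_i$ is the average of the $Q$ stochastic gradient errors, and $d_i$ is the average of $\nabla f_i(x_i^k)-\nabla f_i(x)$ over $k<Q$. The errors are martingale differences, so $\E n_i=0$ and $\E\|n_i\|^2\le\sigma_l^2/Q$. Also $\|n_i\|\le2G$. Therefore $\cT_\pi(\|n_i\|)\le\nu$.

The quantity $D_i=\max_k\E\|x_i^k-x\|$ satisfies $D_i\le\eta_lQ(\|\nabla f_i(x)\|+\sigma_l+L_{\max}D_i)$. As $\eta_lQL_{\max}\le1/2$, we obtain
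\[
\E\|d_i(x)\|\le2\eta_lQL_{\max}(\|\nabla f_i(x)\|+\sigma_l).
\]
Every visited point has $\|\nabla f(x)\|\le\sqrt{2L\Delta}+2S\alpha\le4S\alpha$. Averaging over $i$ thus gives $\E\|d_i(x)\|\le\alpha/(4m)$.

\medskip\noindent{\bf Clipping bias.} Let $e=v-\nabla f(x)$. The conditional mean of $\Agg(u_i,c,\cdot)$ is $\E\clip(u_i,c)$, with $i$ uniform. In a refresh,
\[
u_i=-e+w_i+d_i,\qquad w_i=\nabla f_i(x)-\nabla f(x)+n_i .
\]
We have $\E w_i=0$ and $\cT_\pi(\|w_i\|)\le\alpha$. By Claim~\ref{cl:bias},
\[
\|e+\E\clip(u_i,c_1)\|\le(\|e\|-\tfrac{c_1}2)_++\E(\|w_i\|-\tfrac{c_1}2)_++2\E\|d_i\|\le(\|e\|-\tfrac{c_1}2)_++2\alpha .
\]
Tracking occurs only if $m\ge2$, and then $\lambda\eta=\ell(\pi)\eta+2\nu$. Apart from its two drift terms, a tracking message has norm with $\cT_\pi\le\lambda\eta$. Its clipped mean therefore differs from $\nabla f(x')-\nabla f(x)$ by at most $\lambda\eta+\alpha/m\le2\alpha/m$. The last step of an epoch is not tracked and changes $e$ by at most $\alpha$.

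Consequently, at any fixed position of an epoch after its refresh,
\begin{equation}\label{eq:err}
\|e\|\le(\|e_{\rm start}\|-c_1/2)_++5\alpha+\|\zeta\|,
\end{equation}
where $\zeta$ is the sum of the centered $\Agg$ outputs so far in the epoch.

\medskip\noindent{\bf Noise.} A call $\Agg(\cdot,c,r')$ contributes Gaussian increments and one centered increment per client and round. The client increments have norm at most $2c/(Pr')$. The total conditional variance of the call is at most
\[
\frac{c^2}{r'}\Big(T\rho^2+\frac1P\Big)=\frac{c^2T\bar\rho^2}{r'} .
\]
Since $mc_2\le\alpha/\pi$, the sum of these bounds over an epoch is at most
\[
T\bar\rho^2\Big(\frac{c_1^2}{mr}+\frac{mc_2^2}r\Big)\le6\cdot577\,\frac{J\bar\rho^2}{\pi^2}\,\alpha^2\le\frac{\alpha^2}4,
\]
by \eqref{eq:params} and $\pi\ge C\bar\rho$. In particular, each client increment has norm at most $2c/\sqrt{Pr'}\le\alpha$.

We now use the argument of Pinelis \cite{pinelis}. The Hessian of $h(x)=\cosh\|x\|$ has norm at most $h(x)$. For a centered $X$ with $\|X\|\le1$, Taylor's formula and $\int_0^1(1-t)\exp(t)\,dt<1$ give $\E h(x+X)\le(1+\E\|X\|^2)h(x)$. For an isotropic Gaussian $X$, the heat equation gives $\E h(x+X)\le\exp(\E\|X\|^2/2)h(x)$. Applying these bounds increment by increment, conditionally on the start of the epoch, yields
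\[
\E\exp(\|\zeta\|/\alpha)\le2\exp(1/4)\le\exp(1).
\]

Let $Z_j=\E\exp(\|e\|/\alpha)$ at the end of epoch $j$. By \eqref{eq:err} and $c_1\ge24\alpha$, every position of epoch $j$ after the refresh satisfies
\[
\E\exp(\|e\|/\alpha)\le\exp(6)+\exp(-c_1/(4\alpha))\,Z_{j-1}.
\]
Thus $Z_j\le2\exp(6)+\exp((\sqrt{2L\Delta}-jc_1/4)/\alpha)$. Moreover $Jc_1/4\ge6Jm\alpha\ge6L\Delta/\alpha\ge\sqrt{2L\Delta}$. So $Z_j=O(1)$ for $j\ge J$, and every record has $\E\|e\|^2=O(\alpha^2)$.

\medskip\noindent{\bf Descent.} Smoothness gives $f(x')\le f(x)-\eta(\|v\|-\|e\|)+L\eta^2/2$. Summing over the $Jm\ge L\Delta/\alpha^2$ records, we get
\[
\operatorname{avg}\|v\|\le\tfrac32\alpha+\operatorname{avg}\|e\| .
\]
Every record eligible for output has $\|v\|\le2\operatorname{avg}\|v\|$. Each record is selected with probability at most $2/(Jm)$, so the selected error has second moment at most $2\E\operatorname{avg}\|e\|^2$. The theorem follows from $\nabla f(\hat x)=v-e$. \hfill$\blacksquare$

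\subsection{Mean Estimation and Proof of Theorem~\ref{thm:all}}\label{app:mean}

From now on $x^0=0$. For $n\le N$, put $\pi=n/N$ and $A=\min\{a(\pi)/2,\sqrt{L\Delta}\}$. Given $z_1,\dots,z_n$ in the unit ball with mean $\bar z$, let
\[
f_i(x)=\tfrac L2\|x\|^2-\tfrac A\pi\,\mathbf 1\{i\le n\}\langle z_i,x\rangle,\qquad\text{so that}\qquad\nabla f(x)=A\,(Lx/A-\bar z).
\]
The gap is at most $\Delta$. At level $\pi'$, the smoothness profile is $\pi'L$ and the heterogeneity profile is at most $2A\min\{1,\pi'/\pi\}$. By \eqref{eq:concave} the problem lies in $\mathcal F(a,\ell,\Delta)$. If $\bar z$ cannot be estimated to a small constant error for some $n\asymp N\rho$, then
\begin{equation}\label{eq:mean}
\E\|\nabla f(\hat x)\|^2=\Omega(\min\{a(\rho)^2,L\Delta\}).
\end{equation}

For DP algorithms we use \cite[Theorem 1.1]{steinke}. For $\epsilon\le1$ and $2^{-\Omega(n)}\le\delta\le n^{-2}$, it states that estimating the mean of $n$ points of $\{\pm1\}^d$ with expected $\ell_1$ error at most $d/10$ requires $n=\Omega(\sqrt{d\ln(1/\delta)}/\epsilon)$. Take $z_i\in\{\pm d^{-1/2}\}^d$ and let $n$ be a small constant multiple of $N\rho$. Our assumptions on $\delta$ put it in the required range, and \eqref{eq:mean} follows. If $a(\rho)^2\ge\Delta\ell(\rho)$, then $\Psi\le2a(\rho)$. This proves Theorem~\ref{thm:all}.

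The bound \eqref{eq:mean} also holds for the protocols of Theorem~\ref{thm:lower}. Take $n=\lfloor\sqrt d/(65\mu)\rfloor\ge1$. Let all $z_i$ equal one point $z$, uniform on $2^d$ points of the unit ball at mutual distance above $1/2$. Release the sum of these $n$ clients separately, with a sixth of the noise variance. The rest of each release is independent of $z$ given the past. By Claim~\ref{cl:kl} and the chain rule, the information about $z$ is at most $C_0n^2\mu^2\le d/10$. Fano's inequality gives error at least $1/4$ with probability at least $1/2$.

\subsection{Proof of Theorem~\ref{thm:lower}: The Hard Function}

\noindent{\bf The path.} Let $d'=\lfloor(d-1)/2\rfloor$, $M=2^{\lfloor d'/2\rfloor}$ and $K\ge3$. A volume argument gives points $w_u$, $u\in\mathbb Z_M^2$, in the ball of radius $4$ in $\R^{d'}$, at mutual distance above $2$. Draw independent uniform tables $\phi_1,\dots,\phi_K:\mathbb Z_M\to\mathbb Z_M$, and set
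\[
z_0=z_1=0,\qquad z_{k+1}=z_{k-1}+\phi_k(z_k),\qquad u_k=(z_{k-1},z_k).
\]
The Feistel map $\Phi_k(z',z)=(z,z'+\phi_k(z))$ is a bijection, and $u_{k+1}=\Phi_k(u_k)$.

\medskip\noindent{\bf The terms.} Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
\begin{gather*}
\Lambda(s)=\chi(s+1)-\chi(s-1),\qquad\psi_1(r)=\chi(2-4r),\qquad\psi_2(r)=\chi(2-2r),\\
\psi_3(r)=1-\chi(r/20),\qquad\Theta(r,r')=\psi_2(r)\psi_3(r')+\psi_3(r)\psi_2(r').
\end{gather*}
The function $\Lambda$ equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Write $x=(s,y_0,y_1)\in\R\times\R^{d'}\times\R^{d'}$, ignoring a spare coordinate if there is one. Let $r_{k,u}=\|y_{k\bmod2}-w_u\|$. For $1\le k\le K$ define the \emph{node} and \emph{edge} terms
\[
V_{k,u}=-2s\,\Lambda(s-2k)\,\psi_1(r_{k,u}),\qquad
E_{k,u}=-\tfrac1{10}\Lambda(s-2k-1)\,\Theta(r_{k,u},r_{k+1,\Phi_k(u)}),
\]
except that $E_{K,u}=0$. Abbreviate $r_k=r_{k,u_k}$, and set $r_0=0$. With $\omega(y)=\int_0^{\|y\|}\chi(t-8)\,dt$, let
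\begin{align*}
F_0&=s-2s(1-\chi(s-1))-\tfrac1{10}\Lambda(s-1)\Theta(r_0,r_1)+\omega(y_0)+\omega(y_1),\\
F^*&=F_0+\sum_{k=1}^K(V_{k,u_k}+E_{k,u_k}).
\end{align*}
The function $F_0$ does not depend on the tables.

\begin{lemma}\label{lem:geo}
If $\|\nabla F^*(x)\|<1/3000$, then $r_K<1/2$.
\end{lemma}
\begin{proof}
Let $1\le k\le K$ and $s\in[2k-1,2k+2]$. Apart from $\omega$, the block $y=y_{k\bmod2}$ enters $F^*$ only through $r_k$, and every term is nondecreasing in $r_k$. The derivative of $\omega$ in the direction away from $w_{u_k}$ is also nonnegative. It is at least $(\|y\|-4)/(\|y\|+4)>1/3$ when $\|y\|\ge9$. These radial derivatives cannot cancel, so each is below $1/3000$, and $r_k<13$.

\emph{Case $s\le1$.} Here $\partial_sF^*\le-1$.

\emph{Case $s\in[2k,2k+1]$, $1\le k\le K$.} If $\psi_1(r_k)\in[1/4,3/4]$, then $|\psi_1'(r_k)|\ge9/2$, which contradicts the radial bound. Otherwise $|1-2\psi_1(r_k)|\ge1/2$. The at most two active edges contribute to $\partial_sF^*$ with opposite signs, each by at most $3/10$. Hence $|\partial_sF^*|\ge1/5$.

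\emph{Case $s\in[2k+1,2k+2]$, $0\le k<K$.} The weights of nodes $k$ and $k+1$ sum to one, and the only active edge is $-\Theta(r_k,r_{k+1})/10$. If both distances are at least $1/2$, then $\partial_sF^*=1$. Suppose one of them is below $1/2$, so that its $\psi_2$ equals $1$. Since $|\psi_3'|>1/300$ on $[1/4,13]$, the radial bound forces the other distance below $1/4$. Exchanging their roles, both are below $1/4$. Then both $\psi_1$ factors equal $1$, and $\partial_sF^*=-1$.

All three cases are impossible, so $s\ge2K+1$. There, $r_K\ge1/2$ would give $\partial_sF^*=1$.
\end{proof}

Every point lies in the supports of at most two node terms. Because $\Phi_k$ is a bijection, it lies in the supports of at most four edge terms. Hence there is an absolute constant $C_1$ with the following property. For any combination of node terms with coefficients in $[-1,1]$, the value, gradient norm and smoothness constant are at most $C_1K$. For such combinations of edge terms they are at most $C_1$. The gradient norm and smoothness constant of $F_0$ are also at most $C_1$.

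\medskip\noindent{\bf The masks.} Let $B=\lceil12000C_1K\rceil$. For each term, independently draw a uniform $D\in\{0,\dots,2B-1\}$ and a uniform bit $\beta$. The \emph{mask} of the term is
\[
(b^-,b^+)=\big(\lfloor(D+\beta)/2\rfloor,\ \lceil(D+\beta)/2\rceil\big).
\]
Given $D$, the bit affects only one of $b^-,b^+$. In \emph{world} $k$, with law $\Pw_k$, the masks of $V_{j,u_j}$ and $E_{j,u_j}$ for $j\le k$ are overwritten by $(0,B)$. The hard instance is world $K$.

Let $F$ be $F_0$ plus the sum of all terms with coefficients $(b^+-b^-)/B$. In world $K$ these coefficients equal $1$ on the path and lie in $[0,1/B]$ elsewhere. So $F-F^*$ has value and gradient norm at most $1/6000$. Since $F(0)=0$ and $F^*\ge-(2K+3)$, Lemma~\ref{lem:geo} gives
\begin{equation}\label{eq:decode}
F(0)-\inf F\le4K,\qquad\|\nabla F(x)\|<\tfrac1{6000}\ \Longrightarrow\ w_{u_K}\text{ is the point }w_u\text{ nearest to }y_{K\bmod2}.
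\end{equation}

\noindent{\bf The clients.} Form three teams, each split into a minus group and a plus group. Team $j\in\{0,1\}$ owns the tables and edge terms of the layers $k\equiv j\pmod2$. Its two groups have $n\le N/8$ clients each. Team $2$ owns the node terms and consists of the remaining clients, split as evenly as possible.

The \emph{data} of a team are its tables and the variables $D,\beta$ of its terms. The \emph{input} of a group $H$ consists of its team's tables and its own side $b^\pm$ of the masks. Let $F_H$ be the sum of the team's terms with coefficients $\pm b^\pm/B$. For scales $A,U>0$ and $i\in H$, set
\begin{equation}\label{eq:clients}
f_i(x)=AU\Big(F_0+\frac N{|H|}F_H\Big)(x/U),\qquad\text{so that}\qquad f(x)=AU\,F(x/U).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}: The Last Key Stays Hidden}

Set $\theta=M^{-1/2}$, $\Gamma=C_0N^2$ and $\xi=11B(\theta\Gamma)^{1/4}$. In this subsection we assume
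\begin{equation}\label{eq:cond}
\ln M\ge10^4,\qquad K^2(\theta+\xi)\le10^{-4},\qquad800\,C_0n^2\mu^2\le(K-2)\ln M .
\end{equation}

Fix the server's seed. Let each of the six groups release its own clipped sum with independent noise of variance $\sigma_t^2/6$. These releases add up to $Y_t$, so the protocol can be run on them. Let $\Pi_t$ be all group releases through round $t$, and write $\Pi^\tau=\Pi_{\min\{\tau,T\}}$. We use two facts.

\begin{itemize}
\item[(F1)] Given the inputs, the density of $\Pi_t$ is a product of six positive factors. Each depends only on $\Pi_t$ and the input of one group. This holds because coins, sampling and noise are independent across groups.
\item[(F2)] Given the inputs and $\Pi_{t-1}$, the release of group $H$ has divergence at most
\[
e_t^H=C_0|H|\sum_{i\in H}(q_tc_{i,t}/\sigma_t)^2
\]
from pure noise. This follows from Claim~\ref{cl:kl} and convexity over the private states. The number $e_t^H$ is a function of $\Pi_{t-1}$, and $\sum_te_t^H\le C_0|H|^2\mu^2$.
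\end{itemize}
By (F2) and the chain rule, $\Pi_T$ carries information at most $\Gamma$ about the data, under any prior. Let $\mathcal E_t$ be the sum of $e_{t'}^H$ over $t'\le t$ and the four groups of teams $0$ and $1$. Then $\mathcal E_T\le4C_0n^2\mu^2$.

For $2\le k\le K$ define
\[
p_{k,t}(v)=\Pw_{k-1}(z_k=v\mid z_{<k},\Pi_t),\qquad\tau_k=\min\{t\le T:p_{k,t}(z_k)>\theta\},
\]
with $\min\emptyset=\infty$. We treat $p_{k,t}$ as a fixed function of $(z_{<k},\Pi_t)$, so $\tau_k$ is defined in every world.

\begin{lemma}\label{lem:hybrid}
For $2\le k\le K$:
\begin{itemize}
\item[(a)] Under $\Pw_{k-1}$, the law of $(z_{\le k},\Pi^{\tau_k},z_{k+1})$ is within total variation $\xi$ of the law obtained by redrawing $z_{k+1}$ independently and uniformly.
\item[(b)] The laws of $(\phi_1,\dots,\phi_K,\Pi^{\tau_k})$ under $\Pw_{k-1}$ and $\Pw_k$ are within total variation $\xi$.
\end{itemize}
\end{lemma}
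\begin{proof}
Work under $\Pw_{k-1}$, condition on $z_{<k}$, and write $z=z_k$, $\tau=\tau_k$. The conditioning fixes one entry of each of $\phi_1,\dots,\phi_{k-2}$, and it fixes all overwritten positions. The three teams therefore have independent data, and each team's inputs depend only on its own data. The key $z$ is a function of the data of team $(k-1)\bmod2$, which we call the \emph{holder}. By (F1), given $\Pi_{t-1}$, the holder's data and round-$t$ releases are independent of those of the other two teams.

Let $W$ and $X_v$, $v\in\mathbb Z_M$, be functions of the other two teams' data, with the $X_v$ independent given $W$. We claim that
\begin{equation}\label{eq:stop}
I(X_z;\Pi^\tau\mid z,W)\le\theta\Gamma .
\end{equation}
Let $i_t(v)$ be the information between $X_v$ and the releases of round $t$, at the realized value of $(W,\Pi_{t-1})$. By the independence above, conditioning also on $z$ does not change $i_t(v)$. Moreover, $z$ has law $p_{k,t-1}$ given $(W,\Pi_{t-1})$. The event $\tau\ge t$ is determined by $(z,\Pi_{t-1})$ and implies $p_{k,t-1}(z)\le\theta$. By the chain rule, the left side of \eqref{eq:stop} equals
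\[
\sum_t\E[\mathbf 1\{\tau\ge t\}\,i_t(z)]\le\theta\sum_{v,t}\E\,i_t(v)=\theta\sum_vI(X_v;\Pi_T\mid W)\le\theta\,I((X_v)_v;\Pi_T\mid W)\le\theta\Gamma .
\]

For (a), take $W$ trivial and $X_v=\phi_k(v)$. Pinsker's inequality gives distance at most $\sqrt{\theta\Gamma/2}\le\xi$.

For (b), let $X_v$ be the two bits $\beta$ of the node and edge terms at $(k,(z_{k-1},v))$. Let $W$ be all remaining data of the two teams. For fixed $z$ write $W=(W',\mathbf D)$, where $\mathbf D$ is the pair of $D$'s at $(k,u_k)$. Fix $(z,W')$. For $w\in\{0,\dots,2B\}^2$, let $Q_w$ be the law of $\Pi^\tau$ when $\mathbf D+X_z=w$.

Let $\iota(\mathbf D)$ be the information between $X_z$ and $\Pi^\tau$ at this value of $(z,W',\mathbf D)$. By Pinsker's inequality, the four laws $Q_{\mathbf D+x}$, $x\in\{0,1\}^2$, are pairwise within distance $2\sqrt{2\iota(\mathbf D)}$. Chaining through the $4B^2$ cells of the grid, all $Q_w$ are pairwise within
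\[
\kappa:=\sum_{\mathbf D}2\sqrt{2\iota(\mathbf D)},\qquad\text{and}\qquad\E\kappa\le12B^2\sqrt{\theta\Gamma}
\]
by \eqref{eq:stop} and Jensen's inequality.

Given $W'$, each remaining random bit of these two teams affects only one group. By (F1), the density of $\Pi^\tau$ therefore factors as $h\,g^-g^+$. Here $h$ covers the holder and the stopping rule, and $g^\pm$ depends on the masks at $(k,u_k)$ only through their values $b^\pm$. For $j,j'\in\{0,B\}$, let $Q^{jj'}=h\,g^-_jg^+_{j'}$ be the law when both masks equal $(j,j')$. Then $Q^{00}$ and $Q^{BB}$ are among the $Q_w$, while $Q^{0B}$ is the law in world $k$.

Write $\BC(Q,Q')=\int\sqrt{QQ'}$. As in \cite{baryossef}, the inequality $2\sqrt{g_0^-g_B^-}\le g_0^-+g_B^-$ yields
\[
2\BC(Q^{00},Q^{BB})\le\BC(Q^{00},Q^{0B})+\BC(Q^{B0},Q^{BB})\le\BC(Q^{00},Q^{0B})+1 .
\]
Since $1-\BC\le\TV\le\sqrt{2(1-\BC)}$, we get $\TV(Q^{00},Q^{0B})\le2\sqrt\kappa$. The law in world $k-1$ is a mixture of the $Q_w$. It is thus within $\min\{1,\kappa+2\sqrt\kappa\}\le3\sqrt\kappa$ of $Q^{0B}$, and $3\E\sqrt\kappa\le\xi$.

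This compares the laws of $(z_{\le k},W',\Pi^\tau)$ in the two worlds. Given these variables, the holder's tables have the same conditional law in both worlds, by (F1). The other tables are part of $W'$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:hidden}
In world $K$, any function of $\Pi_T$ equals $z_K$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Fix $3\le k\le K$. We first work under $\Pw_{k-1}$, with the filtration generated by $(z_{<k},\Pi_t)$. Let $t_0=\min\{\tau_{k-1},T\}$. Both parts of Lemma~\ref{lem:hybrid} at layer $k-1$, with the triangle inequality, give
\begin{equation}\label{eq:fresh}
\E\,\TV(p_{k,t_0},\mathrm{Unif})\le3\xi .
\end{equation}
Let $\mathcal L_t=\{v:\max_{t'\le t}p_{k,t'}(v)>\theta\}$. Each $p_{k,t}(v)$ is a martingale starting at $1/M$. Doob's inequality therefore gives $\E|\mathcal L_T|\le\sqrt M$.

\emph{A key is rarely found early.} By \eqref{eq:fresh},
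\begin{equation}\label{eq:early}
\Pw_{k-1}(\tau_k\le t_0)=\Pw_{k-1}(z_k\in\mathcal L_{t_0})\le\theta+3\xi .
\end{equation}

\emph{A key is rarely found cheaply.} Put $\gamma=(\ln M)/100$. Let $t_1$ be the last $t\le T$ with $\mathcal E_t\le\mathcal E_{t_0}+\gamma$. This is a stopping time, because $\mathcal E$ is predictable. Let $\mathcal H_t=\KL(p_{k,t}\|\mathrm{Unif})$. Its conditional expected increment is the information that round $t$ gives about $z_k$. Only the holder's releases contribute, so by (F2) this increment is at most $\mathcal E_t-\mathcal E_{t-1}$.

For any law $p$, splitting at $p(v)=2/M$ shows that $\KL(p\|\mathrm{Unif})\le\ln2+2\TV(p,\mathrm{Unif})\ln M$. Hence
\[
\E\,\mathcal H_{t_1}\le1+6\xi\ln M+\gamma .
\]
Since $x\ln x\ge-1$, the values with $p_{k,t_1}(v)>M^{-3/4}$ have total mass at most $4(\mathcal H_{t_1}+1)/\ln M$. The other values in $\mathcal L_{t_1}$ have expected mass at most $M^{-1/4}$. By \eqref{eq:cond},
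\begin{equation}\label{eq:cheap}
\Pw_{k-1}\big(\tau_{k-1}<\tau_k<\infty,\ \mathcal E_{\tau_k}-\mathcal E_{\tau_{k-1}}\le\gamma\big)\le\Pw_{k-1}(z_k\in\mathcal L_{t_1})\le0.05 .
\end{equation}

\emph{Transfer to world $K$.} Intersect the events on the left of \eqref{eq:early} and \eqref{eq:cheap} with $\{\tau_k=\min_{j\ge k}\tau_j\}$. For every $j\ge k$, each resulting event is determined by the tables and $\Pi^{\tau_j}$. Apply Lemma~\ref{lem:hybrid}(b) for $j=k,\dots,K$. Under $\Pw_K$ the two events then have probability at most $\theta+(K+3)\xi$ and $0.05+K\xi$, respectively.

We now split the probability of a correct guess in world $K$ into three cases.
\begin{itemize}
\item Suppose $\tau_K<\infty$ but $\tau_2<\dots<\tau_K$ fails. At the largest $k$ with $\tau_k\le\tau_{k-1}$, the first transferred event occurs. This case has probability at most $K(\theta+(K+3)\xi)$.
\item Suppose $\tau_2<\dots<\tau_K<\infty$. By \eqref{eq:cond}, $\mathcal E_T\le(K-2)\gamma/2$. So the second transferred event occurs for at least half of the $K-2$ indices. By Markov's inequality, this case has probability at most $0.1+2K\xi$.
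\item Suppose $\tau_K=\infty$ and the guess is correct. Under $\Pw_{K-1}$ this has probability at most $\theta$, since the guessed value has posterior mass at most $\theta$. Under $\Pw_K$ it has probability at most $\theta+\xi$, by Lemma~\ref{lem:hybrid}(b).
\end{itemize}
By \eqref{eq:cond}, the three bounds sum to less than $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Choice of Parameters}\label{app:scale}

Condition \eqref{eq:balance} gives $\sigma_g\ge\sqrt{L\Delta}$. If $\rho>1/256$, then $a(\rho)\ge\sqrt{L\Delta}/256$ and \eqref{eq:mean} proves the theorem. It also does so if $a(\rho)^2\ge\Delta\ell(\rho)$. In the remaining case, continuity gives $\pi\in(\rho,1]$ with
\begin{equation}\label{eq:cross}
a(\pi)=\frac\rho\pi\sqrt{\Delta\ell(\pi)},\qquad\text{and hence}\qquad\Psi\le2a(\pi).
\end{equation}
From $\pi\sqrt{L\Delta}\le a(\pi)\le\rho\sqrt{L\Delta}/\pi$ we get $\pi\le\sqrt\rho\le1/16$. Also $\pi N\ge\rho N\ge1$. For a large constant $C_2$ and then a small constant $c_0$, choose
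\[
n=\lceil\pi N\rceil,\qquad K=\lceil C_2(\pi/\rho)^2\rceil,\qquad A=c_0^2\,a(\pi),\qquad U=c_0\,a(\pi)/\ell(\pi).
\]
Then $n\le2\pi N\le N/8$, and both groups of team $2$ have at least $N/5$ clients.

\medskip\noindent{\bf Conditions \eqref{eq:cond}.} We have $n^2\mu^2\le4d(\pi/\rho)^2$ and $\ln M\ge d/8$. So the third condition holds for large $C_2$. Next, $K\le2C_2/\rho\le2C_2N$, so $K$, $B$ and $\Gamma$ are polynomial in $N$. The first two conditions then follow from $d\ge C\ln(2N)$.

\medskip\noindent{\bf Membership in the class.} By \eqref{eq:cross}, $K\le2C_2\Delta\ell(\pi)/a(\pi)^2$. Together with \eqref{eq:balance}, this gives
\[
AUK\le2C_2c_0^3\Delta,\qquad AK\le2C_2c_0^2\sigma_g,\qquad\frac AU=c_0\ell(\pi),\qquad\frac{AK}U\le2C_2c_0L .
\]
By \eqref{eq:decode}, the gap is at most $\Delta$. By \eqref{eq:clients}, a fraction at most $8\pi$ of the clients have gradient norm $O(A/\pi)$ and smoothness constant $O(A/(U\pi))$. For the other clients these quantities are $O(AK)$ and $O(AK/U)$. At any level $\pi'$, the heterogeneity profile is therefore
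\[
O\big(A\min\{1,\pi'/\pi\}+AK\pi'\big),
\]
and the smoothness profile obeys the same bound divided by $U$. By \eqref{eq:concave}, for small $c_0$ these are at most $a(\pi')$ and $\ell(\pi')$. For the profiles in Table~\ref{tab} and in the discussion after it, the same bounds on the two kinds of clients give the corresponding uniform, sub-Gaussian or moment conditions.

\medskip\noindent{\bf Conclusion.} By \eqref{eq:decode} and Lemma~\ref{lem:hidden}, we have $\|\nabla f(\hat x)\|\ge A/6000$ with probability at least $1/2$, over the random instance and the protocol. Some fixed instance therefore has
\[
\E\|\nabla f(\hat x)\|^2\ge\tfrac12(A/6000)^2=\Omega(\Psi^2).\tag*{$\blacksquare$}
\]

\end{document}
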